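# The Price of Full Equalized Odds for Risk Scores, with Observable and Counterfactual Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk score satisfies equalized odds if it is independent of a sensitive feature given the outcome. Methods with statistical guarantees usually settle for less, such as equal conditional means or equal error rates at one threshold. We determine the statistical cost of the full criterion for binary outcomes. Consider procedures that post-process a given score using $n$ observations and leave an expected disparity of at most $\epsilon$ in total variation. Their minimax excess risk, over all decision thresholds, is of order $\min\{1,\ n^{-1/2}+(n\epsilon^2)^{-2}\}$. Thus the best common rate for excess risk and unfairness is $n^{-2/5}$. Our optimal procedure also equalizes error rates at all thresholds at the rate $n^{-1/2}$. Averaged over the training sample, it satisfies equalized odds exactly, for every distribution and sample size. No smoothness is assumed. The guarantees extend to counterfactual outcomes with a doubly robust remainder.

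## 1 Introduction

Risk scores in medicine, lending and criminal justice are often built by one party and used by many others. Users choose their own thresholds, or act on bands of scores. Equalized odds (Hardt et al., 2016) suits this situation. If a score is independent of the sensitive feature given the outcome, then so is every decision computed from it.

Mishler and Kennedy (2021) proposed FADE, a framework that builds real-valued predictors of observable or counterfactual outcomes, with excess risk and unfairness of order $n^{-1/2}$. They note that conditional independence may be hard to attain for such predictors, and they equalize conditional means instead. Equal means do not protect decisions. Suppose that, among people with outcome 0, one group always scores 0.4 and the other scores 0.2 or 0.6 with equal probability. The means agree, but a threshold of 0.5 gives false positive rates of 0 and 1/2.

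We ask what the full criterion costs. We construct a post-processing method for any score, including a FADE ensemble, and prove matching lower bounds. The main findings are as follows.

- **The minimax tradeoff.** Total variation disparity $\epsilon$ costs excess risk of order $\min\{1,\ n^{-1/2}+(n\epsilon^2)^{-2}\}$. No procedure makes both quantities $o(n^{-2/5})$, so root-$n$ guarantees for means cannot extend to conditional independence.
- **All thresholds at once.** One fitted score can have error rate disparities and excess risk of order $n^{-1/2}$ at every threshold.
- **Exact fairness at no further cost in rate.** The score given to a new individual satisfies equalized odds exactly when probabilities include the draw of the training sample, as in conformal prediction.
- **Double robustness.** For counterfactual outcomes, each upper bound gains a product of two nuisance errors. Exactness holds if either nuisance model is correct. With no nuisance knowledge, it forces an uninformative score.

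Section 2 reviews related work. Sections 3 and 4 define the problem and identify its counterfactual version. Section 5 gives the estimator and the theorems, and Section 6 concludes. Proofs are in the appendices.

## 2 Background and related work

### 2.1 Ways of achieving fairness

Hardt et al. (2016) describe the fair classifiers derived from a score through the intersection of the groups' ROC regions. We use this as our benchmark. Woodworth et al. (2017) give finite-sample guarantees for binary classifiers and turn to a second-moment relaxation for real-valued ones. Li et al. (2023) give distribution-free guarantees of approximate fairness for classifiers. For real-valued predictors, Romano et al. (2020) encourage equalized odds through a resampling penalty, and Tang and Zhang (2022) study its attainability in the population.

More is known for demographic parity. Chzhen et al. (2020) discretize predictions to control total variation, an idea we also use. Chzhen and Schreuder (2022) use ranks to obtain exact parity marginally over the training sample, and we adopt their sense of exactness. Ranks match one distribution per group. Equalized odds requires matching two, using a rule that cannot see which of them an individual comes from.

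### 2.2 Observable and counterfactual fairness

When past decisions affect outcomes, risk and fairness should refer to the outcome under a baseline decision (Coston et al., 2020). Mishler et al. (2021) obtain approximate counterfactual equalized odds for binary classifiers. We use the same doubly robust pseudo-outcome as that paper and FADE. Generali Lince et al. (2026) derive rates for a different criterion, based on counterfactuals of the sensitive feature.

### 2.3 Fairness-accuracy tradeoffs

FADE and Liu et al. (2026) estimate tradeoffs that are present in the population. The tradeoff studied here comes from sampling and vanishes as $n$ grows. We know of no published minimax rate, or exact finite-sample guarantee, for full equalized odds of a real-valued score with a binary outcome.

Several of our tools are classical. Lemma 2 is a variant of polygonal approximation of convex sets (Dudley, 1974). Lemma 3 is a constructive form of Blackwell's (1953) comparison of experiments, in the style of Chacon and Walsh (1976). Our bias correction is related to the jackknife and to the U-statistics of Robins et al. (2008). Bernoulli factories also turn approximate constraints into exact ones (Dughmi et al., 2017), using a random number of samples.

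## 3 Setup and estimands

We observe $n$ independent copies of $Z=(W,D,Y)$, where $W=(A,X,S)$. Here $A\in\{0,1\}$ is the sensitive feature, $X$ holds other covariates, $S\in[0,1]$ is a previously trained score, and $D$ is a binary decision. The target $\tilde Y\in\{0,1\}$ is $Y$ in the *observable* setting and the potential outcome $Y^0$ in the *counterfactual* setting.

Write $\mu(W)=P(\tilde Y=1\mid W)$, $\bar p=P(\tilde Y=1)$ and $p_{ay}=P(A=a,\tilde Y=y)$. Let $P_{ay}$ be the law of $W$ given $A=a,\tilde Y=y$. Fix $p\in(0,1/8]$, and let $\mathcal P$ contain all distributions with every $p_{ay}\ge p$.

**Remark 1 (Notation).** We write $Qf=\int f\,dQ$, and $\langle o\rangle$ for the point mass at $o$. For a signed measure, $\|\cdot\|_1$ is its total absolute mass and $\|\cdot\|_{\rm thr}$ is the supremum of its absolute value on half-lines. Constants $C$ may change between lines. They depend only on $p$ and on the constant $\delta$ of Section 4.

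### 3.1 Accuracy and fairness measures

A *predictor* is a Markov kernel $K$ that gives an individual a score $R\sim K(W,\cdot)$ in $[0,1]$. A *learner* maps the sample, and possibly independent randomness, to a predictor $\hat K$.

**Definition 1.** The *unfairness* of $K$ is
$$\mathrm{UF}(K)=\max_y\ \sup_{B}\ \big|P(R\in B\mid A=0,\tilde Y=y)-P(R\in B\mid A=1,\tilde Y=y)\big|,$$
where $B$ ranges over Borel sets. Restricting to $B=(c,1]$ defines $\mathrm{UF}^{\rm thr}(K)$.

Equalized odds means $\mathrm{UF}(K)=0$. The FPR-diff and FNR-diff of FADE are at most $\mathrm{UF}^{\rm thr}(K)$.

**Definition 2.** A learner is *exactly fair* at $P$ if $R\perp A\mid\tilde Y$ under the joint law of the training sample and a new individual. Equivalently, $\mathrm{UF}(\mathbb E\hat K)=0$.

This differs from $\mathbb E\,\mathrm{UF}(\hat K)$, which measures the unfairness of the fitted predictor. We control both.

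The risk at threshold $c\in[0,1]$ is
$$L_c(K)=\mathbb E\big[c(1-\tilde Y)1\{R>c\}+(1-c)\tilde Y1\{R\le c\}\big].$$
The mean squared error equals $2\int_0^1L_c(K)\,dc$. With $F_y=P(R>c\mid\tilde Y=y)$, we have
$$L_c(K)=(1-c)\bar p-\Gamma_c(F_0,F_1),\qquad \Gamma_c(F_0,F_1)=(1-c)\bar pF_1-c(1-\bar p)F_0 .$$

### 3.2 Predictor classes

Let $\mathcal C_a$ be the closed convex hull of the points $(P_{a0}(S>t),P_{a1}(S>t))$, $t\in\mathbb R$. Define
$$\Gamma_c^*=\max_{\mathcal C_0\cap\mathcal C_1}\Gamma_c,\qquad L_c^*=(1-c)\bar p-\Gamma_c^* .$$
This is the risk of an oracle that knows $P$ and chooses fair, randomized, group-specific thresholds on $S$ separately for each $c$. When $S$ ranks individuals well, no fair predictor does much better.

**Proposition 1.** Let $P\in\mathcal P$. Every predictor with $\mathrm{UF}(K)=0$ satisfies
$$L_c(K)\ge L_c^*-p^{-1}\inf_{\varphi_0,\varphi_1}\mathbb E|\varphi_A(S)-\mu(W)|,$$
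where the infimum is over nondecreasing maps into $[0,1]$.

### 3.3 Estimands

The *excess risk* and *excess squared error* of a learner are
$$\mathcal E=\sup_c\{\mathbb EL_c(\hat K)-L_c^*\},\qquad \mathcal E_2=\mathbb E(R-\tilde Y)^2-2\int_0^1L_c^*\,dc\ \le\ 2\mathcal E .$$
Our target is the minimax tradeoff
$$\mathfrak R_n(\epsilon)=\inf_{\hat K}\Big\{\sup_{P\in\mathcal P}\mathcal E\ :\ \sup_{P\in\mathcal P}\mathbb E\,\mathrm{UF}(\hat K)\le\epsilon\Big\}.$$

## 4 Identification

In the counterfactual setting, let $\pi(W)=P(D=1\mid W)$ and assume the following.

**Assumption 1 (Consistency).** $Y=Y^0$ when $D=0$.

**Assumption 2 (Positivity).** $\pi\le1-\delta$ for a fixed $\delta\in(0,1)$.

**Assumption 3 (Ignorability).** $Y^0\perp D\mid W$.

Let $\hat\pi\in[0,1-\delta]$ and $\hat\mu\in[0,1]$ be estimates of $\pi$ and $\mu$ from separate data, which we treat as fixed. Put
$$\phi=\hat\mu+\frac{1-D}{1-\hat\pi}(Y-\hat\mu),\qquad h=\delta^{-1}\|\hat\pi-\pi\|_{L_2(P)}\,\|\hat\mu-\mu\|_{L_2(P)}.$$
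In the observable setting put $\phi=Y$, $h=0$ and $\delta=1$. Define
$$\omega_{a1}=1\{A=a\}\phi,\qquad \omega_{a0}=1\{A=a\}(1-\phi),\qquad \nu_{ay}f=\mathbb E[\omega_{ay}f(W)].$$
The weights can be negative, and they satisfy $|\omega_{ay}|\le1/\delta$.

**Proposition 2.** For bounded $f$, $\ |\nu_{ay}f-p_{ay}P_{ay}f|\le h\|f\|_\infty$.

## 5 Estimation

The estimator is a sequence of stages. Each stage rounds the score to about $\kappa^{-1/2}$ levels at most, where $\kappa$ is a resolution parameter. It then equalizes the groups on a sample and removes the resulting bias exactly. If its folds disagree, it passes some probability to a coarser stage.

### 5.1 One stage

A stage has a resolution $\kappa<1/10$ and four independent folds of size $N$: a pilot fold, a main fold, and folds 0 and 1. We require $N\kappa^2\ge\Lambda$, for a large constant $\Lambda=\Lambda(p,\delta)$.

**Step 1 (Pilot ROC curves).** Let $\mathbb P_N$ denote the pilot average. Let $\check p_{ay}$ be $\mathbb P_N\omega_{ay}$ clipped to $[p,1]$, and let $\check p$ be $\mathbb P_N\phi$ clipped to $[p,1-p]$. Define finitely supported laws on $[0,1]$ by
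$$\check P_{ay}(S>t)=\min\Big\{1,\ \sup_{t'\ge t}\mathbb P_N(\omega_{ay}1\{S>t'\})/\check p_{ay}\Big\},\qquad t\ge0 .$$
Let $\check{\mathcal C}_a$ be the corresponding ROC regions. We describe a pair of rates $(F_0,F_1)$ by the rotated coordinates $\big((F_0+F_1)/2,\ (F_1-F_0)/2\big)$. In these coordinates, let $g_a$ be the upper boundary of $\check{\mathcal C}_a$, and let $g=\min(g_0,g_1)$.

If $\max g\le5\kappa$, the stage returns the kernel $V=\langle\check p\rangle$, with mass $\Omega=1$. Otherwise it continues.

**Step 2 (Levels).** Take the knots $0=u_0<\dots<u_m=1$ of Lemma 2. They define a polygon with vertices $\mathbf z_r=(u_r,g(u_r))$, widths $\ell_r=u_r-u_{r-1}$ and slopes $s_r$. Let $(F_0(r),F_1(r))$ be the rates at $\mathbf z_r$. Put
$$J=\max_rg(u_r)=g(u_{r^*}),\qquad \eta=\kappa/J\le1/3,\qquad \sigma_r=\max(|s_r|,J).$$
Give each later observation, and each new individual, an independently randomized level $j\in\{1,\dots,m\}$. Its law is $P(j\le r\mid W)=H_{A,r}(S)$, with $H$ from Lemma 3. We also apply $\nu_{ay}$ to functions of $j$.

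Lower each interior vertex by $\kappa/8$ to get $\mathbf z'_r$, keeping the endpoints fixed. Let $(T_0(r),T_1(r))$ be the increment in rates from $\mathbf z'_{r-1}$ to $\mathbf z'_r$. Then $T_y$ is the target law of the level given outcome $y$. Level $r$ will be reported as
$$o_r=\frac{\check p\,T_1(r)}{\check p\,T_1(r)+(1-\check p)T_0(r)} .$$

**Step 3 (Empirical parity).** For any of the other three folds, let $x=(x_{ay})$ be the array of signed measures
$$x_{ay}f=N^{-1}\sum_i\omega_{ay}(Z_i)f(j_i).$$
Let $x^{-i}$ and $x^{-il}$ omit the indicated observations, without renormalizing. With $\Delta=p\kappa/1200$, define
$$\operatorname{dist}(x)=\max_{a,y,r}\big|x_{ay}1\{j\le r\}-\check p_{ay}F_y(r)\big|,\qquad \chi(x)=\min\{1,(2-\operatorname{dist}(x)/\Delta)_+\}.$$
Call $x$ *regular* if $\operatorname{dist}(x)\le3\Delta$. For regular $x$, Lemma 4 gives a Markov matrix $G_a^x$ that moves mass between adjacent levels and satisfies
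$$x_{ay}\{G_a^x(\cdot,r)-T_y(r)\}=0\quad\text{for all }y,r.\tag{1}$$
For other $x$, let $G_a^x$ be the matrix $G^\circ$ of that lemma.

On the main fold, set $\chi_*=\chi(x^{-1})$ and $\hat G_a=G_a^{x^{-1}}$. Compute the leave-one-out disparities
$$\hat d_{ayr}=\frac1N\sum_i\omega_{ay}(Z_i)\,\chi(x^{-i})^2\,\{G_a^{x^{-i}}(j_i,r)-T_y(r)\}.$$

**Step 4 (Bias removal).** To cancel the disparity at level $r$, we need a function that distinguishes the two outcomes. Take
$$(v_r(j),q_r)=\begin{cases}(1\{j=r\},\ \ell_r)&\text{if }|s_r|\ge J,\\ (1\{j\le r^*\},\ 1)&\text{otherwise.}\end{cases}$$
Let $\det_{ar}(x)=(x_{a0}1)(x_{a1}v_r)-(x_{a1}1)(x_{a0}v_r)$. This is nonzero for regular $x$, by (6) below. On fold $a$, put $\Theta_{il}=\chi(x^{-il})^2/\det_{ar}(x^{-il})$, read as 0 when the numerator is 0. Compute
$$\begin{aligned}
\hat\rho_{ar}&=N^{-2}\sum_{i\ne l}\Theta_{il}\,\omega_{a0}(Z_i)\,\omega_{a1}(Z_l)\{v_r(j_l)-v_r(j_i)\},\\
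\hat\psi_{a1r}(j)&=N^{-2}\sum_{i\ne l}\Theta_{il}\,\omega_{a0}(Z_i)\{v_r(j)-v_r(j_i)\},\\
\hat\psi_{a0r}(j)&=N^{-2}\sum_{i\ne l}\Theta_{il}\,\omega_{a1}(Z_l)\{v_r(j_l)-v_r(j)\}.
\end{aligned}$$
These estimate the determinant and the adjugate in Cramer's rule, up to a common factor. Combine them as
$$U_a(j,r)=\hat\rho_{1-a,r}\Big\{\hat\rho_{ar}\,\chi_*^2\,\hat G_a(j,r)-\sum_y\hat d_{ayr}\,\hat\psi_{ayr}(j)\Big\}.$$

**Step 5 (Output).** Let $\chi_a$ be $\chi(x)$ on fold $a$. Put $\Pi=(\chi_*\chi_0\chi_1)^2$ and $\Omega=(1-3\eta)\Pi+3\eta$. For an individual in group $a$ at level $j$, the kernel $V$ puts mass
$$(1-3\eta)\{U_a(j,r)+\eta\ell_r\}$$
on each $o_r$. It puts enough further mass on $\check p$ to bring the total to $\Omega$. Lemma 6 shows that all these masses are nonnegative, whatever the data.

### 5.2 The combined estimator

Let $C_0=\sqrt{8(\Lambda+1)}$ and choose $\kappa\ge C_0n^{-1/2}$. Stage $k=1,2,\dots$ uses fresh data, with
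$$\kappa_k=8^{k-1}\kappa,\qquad N_k=\lfloor n/2^{k+2}\rfloor .$$
The first stage with $\kappa_k\ge1/10$ is the last. It returns $V_k=\langle1/2\rangle$ and $\Omega_k=1$. All earlier stages satisfy $N_k\kappa_k^2\ge\Lambda$, and at most $n$ observations are used. The learner is
$$\hat K=\sum_k\Big\{\prod_{i<k}(1-\Omega_i)\Big\}V_k .$$

**Theorem 1 (Exact equalized odds).** For every $n$, $\hat K$ is exactly fair at every distribution with $h=0$, whether or not it lies in $\mathcal P$. This covers the observable setting, and the counterfactual setting when $\hat\pi=\pi$ or $\hat\mu=\mu$. For any $P\in\mathcal P$, $\ \mathrm{UF}(\mathbb E\hat K)\le4h/p$.

**Theorem 2 (Excess risk and unfairness).** For every $P\in\mathcal P$,
$$\mathcal E\le C(\kappa+h),\qquad \mathbb E\,\mathrm{UF}^{\rm thr}(\hat K)\le C(n^{-1/2}+h),\qquad \mathbb E\,\mathrm{UF}(\hat K)\le C(\kappa^{-1/4}n^{-1/2}+h).$$

With $\kappa=C_0n^{-1/2}$, the first two bounds have the order that FADE obtains for conditional means. The learner does not need to know $h$. The bounds require no density, no curvature of the ROC curves, and no minimum signal strength.

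**Remark 2 (Comparison with all fair predictors).** By Proposition 1, the mean squared error of $\hat K$ is at most that of any predictor based on $W$ that satisfies equalized odds, plus $C(\mathbb E|S-\mu|+\kappa+h)$.

### 5.3 Optimality

**Theorem 3 (Minimax tradeoff).** Consider the observable setting, or the counterfactual setting with a fixed, known propensity score. For all $n\ge1$ and $\epsilon>0$,
$$\mathfrak R_n(\epsilon)\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac1{(n\epsilon^2)^2}\Big\},$$
with constants depending only on $p$ and $\delta$. The order is unchanged if learners must be exactly fair on $\mathcal P$. Under that restriction, it is also unchanged if $\mathcal E_2$ replaces $\mathcal E$. With or without the restriction,
$$\inf_{\hat K}\ \sup_{P\in\mathcal P}\ \max\{\mathcal E_2,\ \mathbb E\,\mathrm{UF}(\hat K)\}\asymp n^{-2/5},$$
and the same holds for $\mathcal E$.

The exponent has a simple explanation. Excess risk $m^{-2}$ requires a score that resolves about $m$ levels. The frequencies of $m$ levels can be learned only to within $\sqrt{m/n}$ in total variation.

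Finally, exactness requires some knowledge of the nuisance functions. The next result is in the spirit of Robins and Ritov (1997).

**Proposition 3.** Suppose a learner is exactly fair for $Y^0$ at every distribution satisfying Assumptions 1–3. Let $P\in\mathcal P$ be such a distribution, and suppose some covariate value has probability zero. Then $R\perp Y^0$ under $P$.

## 6 Conclusion

Replacing equal means by conditional independence has a cost that depends on how fairness is assessed. Parity at all thresholds, and exact parity on average over training, are compatible with root-$n$ excess risk. Parity of the fitted score in total variation is subject to the slower tradeoff of Theorem 3.

The results concern a binary outcome and two groups. The predictor is randomized and uses the sensitive feature. Its benchmark is fully fair, so it may be less accurate than a predictor that only equalizes means. Our constants are large, and we have not evaluated the method empirically. We do not claim that the dependence on $h$, $p$ or $\delta$ is optimal.

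## Appendix A Proof preliminaries

We use one standard bound. Let $(\omega_i,S_i)$ be independent and identically distributed real pairs with $|\omega_i|\le1/\delta$. Symmetrization and Doob's inequality give
$$\mathbb E\sup_t\big|(\mathbb P_N-P)\,\omega1\{S>t\}\big|\le4/(\delta\sqrt N).\tag{2}$$

**Lemma 1 (Intersections).** Let $(F_0,F_1)\in[0,1]^2$ and $e\ge0$. Suppose two convex subsets of $[0,1]^2$ contain the diagonal, and each has a point $(F_0',F_1')$ with $F_0'\le F_0+e$ and $F_1'\ge F_1-e$. Then their intersection has such a point.

*Proof.* If $F_0+e\le F_1-e$, take $(F_0+e,F_1-e)$. For each set, this lies in the triangle with vertices $(F_0',F_1')$, $(F_0',F_0')$ and $(F_1',F_1')$. Otherwise take $(t,t)$ with $t=(F_1-e)_+$. ∎

The function $g$ of Step 1 is concave and satisfies $0\le g(u)\le\min(u,1-u)$. It is therefore 1-Lipschitz.

**Lemma 2 (Polygon).** If $\max g>5\kappa$, there are knots whose linear interpolant is within $2\kappa$ of $g$ and satisfies
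$$(s_r-s_{r+1})\min(\ell_r,\ell_{r+1})\ge\kappa,\qquad1\le r<m.\tag{3}$$
Moreover, $J\ge3\kappa$, $\ \ell_r\ge\kappa/2$, $\ \ell_r\sigma_r\ge\kappa/4$, $\ m\eta\le5$ and $m\le1+\sqrt{2/\kappa}$.

*Proof.* Call the largest height of $g$ above its chord on an interval the *gap*. The gap is continuous in the endpoints, increases with the interval, and is at most the interval's length. Starting from 0, cut off intervals of gap $\kappa$ until the remaining interval has gap at most $\kappa$.

On interval $r$, concavity puts $g$ below the extension of either neighboring chord. So its gap is at most $\ell_r(s_{r-1}-s_r)$ and at most $\ell_r(s_r-s_{r+1})$, whenever those neighbors exist. This proves (3), except possibly for $\ell_m(s_{m-1}-s_m)\ge\kappa$. If that fails, merge the last two intervals. The interpolant falls by less than $\kappa$. Every gap then lies in $[\kappa,2\kappa]$, and (3) follows.

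Thus $J\ge3\kappa$ and $m\ge2$. Since $|s_r|\le1$, (3) gives $\ell_r\ge\kappa/2$. By Cauchy–Schwarz,
$$(m-1)\sqrt\kappa\le\sum_{r<m}\sqrt{\ell_r(s_r-s_{r+1})}\le\sqrt2 .$$

We next show that $\kappa\le\ell_r(|s_r|+3J)$. If $u_{r-1}\ge1/3$, concavity gives $s_{r-1}\le3J$, and (3) applies. The case $u_r\le2/3$ is symmetric. Otherwise $\ell_r>1/3$ and the bound is immediate. Hence $\ell_r\sigma_r\ge\kappa/4$. Summing over $r$ and using $\sum_r\ell_r|s_r|=2J$ gives $m\kappa\le5J$. ∎

**Lemma 3 (Common levels).** For each $a$ there are mixtures of rules $1\{S>t\}$,
$$0=H_{a,0}\le H_{a,1}\le\dots\le H_{a,m}=1,$$
with $\check P_{ay}H_{a,r}=F_y(r)$ for all $y,r$.

*Proof.* The vertices of $g_a$ are attained by nested threshold rules, where we use the rules 0 and 1 at the endpoints. Interpolating gives rules $\tau_u$, nondecreasing in $u$, that attain $(u,g_a(u))$.

Let $l_r$ be the affine function extending edge $r$ of the polygon. Put $e_r=\max\{u\le1:l_r(u)\le g_a(u)\}$, so that $e_r\ge u_r$. Since $l_r(1)\ge0=g_a(1)$, we have $l_r(e_r)=g_a(e_r)$. Since $l_{r+1}\le l_r$ on $[u_r,1]$, we have $e_{r+1}\ge e_r$. Define
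$$H_{a,r}=(1-t_r)H_{a,r-1}+t_r\tau_{e_r},\qquad t_r=\ell_r/(e_r-u_{r-1})\in(0,1].$$
By induction, $H_{a,r}$ attains $\mathbf z_r$ and $H_{a,r-1}\le H_{a,r}\le\tau_{e_r}$. Finally $e_m=t_m=1$, so $H_{a,m}=1$. ∎

For regular $x$, the definitions and $\ell_r\ge\kappa/2$ give
$$\frac p2\le x_{ay}1\le2,\qquad \Big|\frac{x_{ay}1\{j\le r\}}{x_{ay}1}-F_y(r)\Big|\le\frac\kappa{100},\qquad (x_{a0}+x_{a1})1\{j=r\}\le3\ell_r.\tag{4}$$
Since $\omega_{a0}+\omega_{a1}=1\{A=a\}$, the last inequality implies
$$N^{-1}\sum_i|\omega_{ay}(Z_i)|\,1\{j_i=r\}\le3\ell_r/\delta.\tag{5}$$

**Lemma 4 (Adjacent mixing).** Each $T_y$ is a probability vector, with $T_y(r)\le2\ell_r$. There are tridiagonal Markov matrices $G^\circ$ and, for regular $x$, $G_a^x$, with diagonal entries at least $1/2$, such that (1) holds and $\sum_j\ell_jG^\circ(j,r)=\ell_r$. Entrywise, $G_a^x\le2G^\circ$. If $x^{-i}$ is also regular, then
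$$|G_a^x-G_a^{x^{-i}}|\le C(N\kappa)^{-1}G^\circ .$$

*Proof.* Let $\hat{\mathbf z}_r$ be the normalized cumulative rates of group $a$ in (4), in rotated coordinates. Move from level $r$ to $r+1$ with probability $\alpha_r$, and from $r+1$ to $r$ with probability $\beta_r$. Then (1) is equivalent to
$$\hat{\mathbf z}_r-\alpha_r(\hat{\mathbf z}_r-\hat{\mathbf z}_{r-1})+\beta_r(\hat{\mathbf z}_{r+1}-\hat{\mathbf z}_r)=\mathbf z_r',\qquad1\le r<m .$$
Put $f_r=\kappa/\{8(s_r-s_{r+1})\}$. When $\hat{\mathbf z}=\mathbf z$, the solution is $\alpha_r^\circ=f_r/\ell_r$, $\beta_r^\circ=f_r/\ell_{r+1}$. Both are at most $1/8$ by (3). These define $G^\circ$, which maps the pilot level laws to $T_0,T_1$ and preserves their average $(\ell_r)$. This proves the claims about $T_y$ and $G^\circ$.

In general, write $t=(\alpha_r/\alpha_r^\circ,\beta_r/\beta_r^\circ)^T$. The system becomes $\hat Bt=\mathbf z_r'-\hat{\mathbf z}_r$. At $\hat{\mathbf z}=\mathbf z$ its matrix is
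$$B=f_r\begin{pmatrix}-1&1\\-s_r&s_{r+1}\end{pmatrix},\qquad\|B^{-1}\|_\infty\le16/\kappa .$$
Moving the vertices by at most $d$ in each coordinate changes the matrix by at most $d/2$ in this operator norm. So (4) gives $\|\hat B^{-1}\|_\infty\le18/\kappa$, and
$$\|t-(1,1)^T\|_\infty\le\frac{18}\kappa\cdot\frac32\cdot\frac\kappa{100}=0.27 .$$
Hence $\alpha_r,\beta_r\in(0,1/4)$ and $G_a^x\le2G^\circ$. Omitting one observation moves the vertices by at most $C/N$, and so moves $t$ by at most $C/(N\kappa)$. ∎

## Appendix B Proofs of propositions

### B.1 Proof of Proposition 1

Let $f=K(\cdot,(c,1])$, which has the same rates $(F_0,F_1)$ in both groups. Fix $\varphi_0,\varphi_1$, and put $e=\mathbb E|\varphi_A(S)-\mu|$. In group $a$, let $\tau$ be a rule that thresholds $S$ at some $t$, randomizes ties, and has the same mean as $f$. Then $\{\varphi_a(S)-\varphi_a(t)\}(\tau-f)\ge0$. Therefore
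$$\mathbb E[1\{A=a\}\mu(\tau-f)]\ge-e,\qquad\mathbb E[1\{A=a\}(1-\mu)(\tau-f)]\le e .$$
Apply Lemma 1 to $\mathcal C_0,\mathcal C_1$ with $e/p$. The absolute coefficients of $\Gamma_c$ sum to at most 1, so $\Gamma_c^*\ge\Gamma_c(F_0,F_1)-e/p$. ∎

### B.2 Proof of Proposition 2

The observable case is immediate. Otherwise Assumptions 1–3 give
$$\mathbb E[\phi\mid W]-\mu=(\hat\pi-\pi)(\mu-\hat\mu)/(1-\hat\pi).$$
Apply Cauchy–Schwarz. ∎

### B.3 Proof of Proposition 3

Let $w^*$ have probability zero, and suppose by symmetry that it is in group 1. Mix $P$ with weight $t$ on individuals who have $W=w^*$, $P(D=0)=e$ and, independently, $P(Y^0=1)=b$. Set $Y=0$ for them when $D=1$. The mixture satisfies Assumptions 1–3 for all $e\in[\delta,1]$ and $b\in[0,1]$.

Fix a Borel set $B$, and let $f_t=\mathbb E\hat K(\cdot,B)$ when training on the mixture. Expanding the product measure gives $f_t=f_0+tf'+O(t^2)$ uniformly. The observed law is affine in $(e,eb)$, and so is $f'$. Exact fairness for outcome 1 says
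$$(1-t)p_{11}(P_{11}-P_{01})f_t+tb\{f_t(w^*)-P_{01}f_t\}=0 .$$
At $t=0$ this gives $(P_{11}-P_{01})f_0=0$. The coefficient of $t$ then gives
$$p_{11}(P_{11}-P_{01})f'+b\{f_0(w^*)-P_{01}f_0\}=0 .$$
The function $b$ is not an affine function of $(e,eb)$, so $f_0(w^*)=P_{01}f_0$. The same argument for outcome 0 gives $f_0(w^*)=P_{00}f_0$. Thus $P(R\in B\mid Y^0=y)$ does not depend on $y$. ∎

## Appendix C Proofs for one stage

Put $\lambda=2/(\delta N\Delta)$. Omitting one or two observations changes $\operatorname{dist}$ by at most $\lambda\Delta$, and $\chi$ by at most $\lambda$. Also $\lambda/\kappa\le C/\Lambda$. We take $\Lambda\ge1$ large enough that $\lambda\le\kappa$. The constants $C$ in this appendix do not depend on $\Lambda$.

**Lemma 5 (Deterministic bounds).** For every realization of the data,
$$|\hat d_{ayr}|\le C\lambda(\chi_*+\lambda)\ell_r,\qquad|\hat\rho_{ar}-\chi_a^2|\le\frac{C\lambda(\chi_a+\lambda)}{\sigma_r},\qquad|\hat\psi_{ayr}(j)|\le C(\chi_a+\lambda)^2\,\frac{v_r(j)+q_r}{q_r\sigma_r}.$$
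If $x$ is the array of fold $a$, then also $|x_{ay'}\hat\psi_{ayr}|\le C$ for all $y,y'$.

*Proof.* If the relevant fold has $\operatorname{dist}(x)\ge2.5\Delta$, all the left sides vanish. Otherwise $x$, $x^{-i}$ and $x^{-il}$ are all regular. Write $\chi=\chi(x)$.

By (1), the sum defining $\hat d_{ayr}$ is zero if each $x^{-i}$ is replaced by $x$. By Lemma 4, this replacement changes the factor multiplying $\omega_{ay}(Z_i)$ by at most
$$C\lambda(\chi+\lambda)\{G^\circ(j_i,r)+\ell_r\}.$$
Sum using (5) and $\sum_j\ell_jG^\circ(j,r)=\ell_r$. Since $\chi\le\chi_*+\lambda$, the first bound follows.

Now consider fold $a$. The two pilot means of $v_r$ differ by $2q_r\sigma_r$ in absolute value, and $q_r\sigma_r\ge\kappa/4$. By (4), the normalized means under a regular array differ by at least $2q_r\sigma_r-\kappa/25\ge q_r\sigma_r$. Hence every regular array satisfies
$$|{\det}_{ar}(x)|\ge p^2q_r\sigma_r/4.\tag{6}$$
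Omitting two observations changes the determinant by at most $C/N\le C\lambda q_r\sigma_r$. With $\Theta=\chi^2/\det_{ar}(x)$, it follows that
$$|\Theta_{il}-\Theta|\le\frac{C\lambda(\chi+\lambda)}{q_r\sigma_r},\qquad|\Theta_{il}|\le\frac{C(\chi+\lambda)^2}{q_r\sigma_r}.$$
By (5), $N^{-1}\sum_i|\omega_{ay}(Z_i)|v_r(j_i)\le Cq_r$. Replacing $\Theta_{il}$ by $\Theta$ turns $\hat\rho_{ar}$ into exactly $\chi^2$, because the terms with $i=l$ vanish. These facts give the second and third bounds.

The same replacement turns $x_{ay'}\hat\psi_{ayr}$ into $(1-1/N)\chi^21\{y=y'\}$. The error is at most $C\lambda/\sigma_r\le C$. ∎

**Lemma 6 (Valid probabilities).** Put $\hat\Pi_r=\chi_*^2\hat\rho_{0r}\hat\rho_{1r}$. If $\Lambda$ is large enough, then for every realization,
$$|\hat\Pi_r-\Pi|\le\eta,\qquad-\eta\ell_r\le U_a(j,r)\le(\Pi+\eta)\hat G_a(j,r)+\eta\ell_r .$$
In particular, all masses in Step 5 are nonnegative.

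*Proof.* Let $\zeta=\lambda/\sigma_r\in[\lambda,1]$. By Lemma 2,
$$\zeta\le(\lambda/\kappa)\min(\eta,4\ell_r).\tag{7}$$
For $b\in\{*,0,1\}$ put $t_b=\chi_b+\zeta$, and let $\Xi=\zeta(t_*t_0t_1)^2/\min_bt_b\le32\zeta$. For either choice of $v_r$,
$$\ell_r\{v_r(j)+q_r\}/q_r\le1\{j=r\}+2\ell_r\le2\{\hat G_a(j,r)+\ell_r\}.$$
Lemma 5 therefore gives a constant $C_1\ge1$ with
$$|\hat\Pi_r-\Pi|\le C_1\Xi,\qquad|U_a(j,r)-\Pi\hat G_a(j,r)|\le C_1\Xi\{\hat G_a(j,r)+\ell_r\}.$$
By (7), $C_1\Xi\le\eta/2$ when $\lambda/\kappa$ is small. This proves the first claim and the upper bound on $U_a$.

For the lower bound, first suppose that every $\chi_b\ge64C_1\zeta$. Then $t_b\le2\chi_b$, so $C_1\Xi\le\Pi$ and $U_a(j,r)\ge-\eta\ell_r/2$. Otherwise $\min_bt_b\le C\zeta$. Then (7) gives $C_1\Xi\le C\zeta^2\le\eta\ell_r/2$ when $\lambda/\kappa$ is small, so $U_a(j,r)\ge-\eta\ell_r$.

The masses assigned to $o_1,\dots,o_m$ sum to at most $(1-3\eta)(\Pi+3\eta)\le\Omega$. ∎

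**Lemma 7 (Guarantees for one stage).** If $\Lambda$ is large enough, there are random signed measures $\hat Q_0,\hat Q_1$ with the following properties. Write $\xi_{ay}=\nu_{ay}V-(\nu_{ay}1)\hat Q_y$ and $Q_y=\mathbb E\hat Q_y$.

1. For every $P$, $\ \mathbb E\xi_{ay}=0$.
2. For every $P$, $\ \mathbb E\|\xi_{ay}\|_1\le C\kappa^{-1/4}N^{-1/2}$ and $\mathbb E\|\xi_{ay}\|_{\rm thr}\le CN^{-1/2}$.
3. For $P\in\mathcal P$ and all $c$, $\ \Gamma_c(Q_0(c,1],Q_1(c,1])\ge(\mathbb E\Omega)(\Gamma_c^*-Ch)-C\kappa$.
4. For $P\in\mathcal P$ with $\Lambda h\le\kappa$, $\ \mathbb E\Omega\ge15/16$.

*Proof.* If the stage stops in Step 1, take $\hat Q_y=\langle\check p\rangle$, so that $\xi_{ay}=0$. Otherwise take
$$\hat Q_y=\Omega\langle\check p\rangle+(1-3\eta)\sum_r\{\hat\Pi_rT_y(r)+\eta\ell_r\}\big(\langle o_r\rangle-\langle\check p\rangle\big).$$
Then $\xi_{ay}=(1-3\eta)\sum_r\xi(r)(\langle o_r\rangle-\langle\check p\rangle)$, where
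$$\xi(r)=\hat\Pi_r\,\nu_{ay}\{\hat G_a(\cdot,r)-T_y(r)\}-\hat\rho_{1-a,r}\sum_{y'}\hat d_{ay'r}\,\nu_{ay}\hat\psi_{ay'r}.\tag{8}$$

*Part 1.* Condition on the pilot. Observation $i$ is independent of $x^{-i}$, so
$$\mathbb E\hat d_{ayr}=\mathbb E\big[\chi_*^2\,\nu_{ay}\{\hat G_a(\cdot,r)-T_y(r)\}\big].$$
Likewise, with $\bar\Theta=(1-1/N)\mathbb E\Theta_{12}$,
$$\mathbb E\hat\rho_{ar}=\bar\Theta\,{\det}_{ar}(\nu),\quad\mathbb E\hat\psi_{a1r}=\bar\Theta\{(\nu_{a0}1)v_r-\nu_{a0}v_r\},\quad\mathbb E\hat\psi_{a0r}=\bar\Theta\{\nu_{a1}v_r-(\nu_{a1}1)v_r\}.$$
Hence $\mathbb E\,\nu_{ay}\hat\psi_{ay'r}=1\{y=y'\}\,\mathbb E\hat\rho_{ar}$. The three folds are independent, so both terms of (8) have mean $\mathbb E\hat\rho_{0r}\,\mathbb E\hat\rho_{1r}\,\mathbb E\hat d_{ayr}$.

*Part 2.* Continue to condition on the pilot. Let $\varepsilon=\nu_{ay}-x^{-1}_{ay}$ on the main fold, and $\varepsilon'=\nu_{ay}-x_{ay}$ on fold $a$. Each has expected $\|\cdot\|_1$ norm at most $C\sqrt{m/N}$, by Cauchy–Schwarz. Each has expected $\|\cdot\|_{\rm thr}$ norm at most $CN^{-1/2}$, by (2).

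Either $\chi_*=0$ or (1) holds for $x^{-1}$. So $\nu_{ay}$ can be replaced by $\varepsilon$ in the first term of (8). The absolute values of these terms then sum over $r$ to at most $C\|\varepsilon\|_1$.

For the second term, $\hat\psi_{ay'r}$ is an affine function of $v_r$ bounded by $C/\kappa$. Lemma 5 gives $|\nu_{ay}\hat\psi_{ay'r}|\le C(1+\|\varepsilon'\|_{\rm thr}/\kappa)$. The absolute values of the second terms therefore sum to at most $C(\lambda+\|\varepsilon'\|_{\rm thr})$. Since $\lambda\le CN^{-1/2}$ and $m\le C\kappa^{-1/2}$, the first bound follows.

For the second bound, note that lowering the vertices changes only the first and last slopes. By (3), each changes by at most one eighth of the adjacent slope difference. The lowered polygon is thus concave, and $o_r$ decreases in $r$. It suffices to bound the partial sums of the first terms of (8). These equal $\varepsilon f$, with
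$$f(j)=\sum_{r\le r_0}\hat\Pi_r\{\hat G_a(j,r)-T_y(r)\}.$$
Replacing $\hat\Pi_r$ by $\Pi$ makes $f$ monotone and changes it by at most $2\eta$. Since $m\eta\le5$, both the supremum norm and the variation of $f$ are at most $C$. Summation by parts gives $|\varepsilon f|\le C\|\varepsilon\|_{\rm thr}$, for all $r_0$ at once.

*Part 3.* Let $e$ be the largest of the pilot errors $|\check p-\bar p|$, $|\check p_{ay}-p_{ay}|$ and $\sup_t|(\check P_{ay}-P_{ay})(S>t)|$. Clipping and taking running suprema do not increase these errors. By (2) and Proposition 2, $e\le e_0+Ch$, where $e_0\ge0$ and $\mathbb Ee_0\le CN^{-1/2}\le C\kappa$.

Let $\check\Gamma$ be $\Gamma_c$ with $\check p$ in place of $\bar p$. In rotated coordinates $(u,z)$ it equals $(\check p-c)u+bz$, for some $b\in[0,1]$. Let $\check\Gamma^*$ be its maximum over $\check{\mathcal C}_0\cap\check{\mathcal C}_1$. Lemma 1 gives $\check\Gamma^*\ge\Gamma_c^*-2e$. We claim that
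$$\check\Gamma(\hat Q_0(c,1],\hat Q_1(c,1])\ge\Omega\check\Gamma^*-18\kappa.\tag{9}$$
If the stage stops in Step 1, the left side is $(\check p-c)_+\ge\check\Gamma^*-5\kappa$.

Otherwise put $\gamma_r=\check\Gamma(T_0(r),T_1(r))$ and $\iota_r=1\{o_r>c\}-1\{\check p>c\}$. Note that $o_r>c$ exactly when $\gamma_r>0$. The left side of (9) equals
$$\Omega(\check p-c)_++(1-3\eta)\sum_r\iota_r\{\hat\Pi_r\gamma_r+\eta\ell_r(\check p-c)\}.$$
If $\iota_r\ne0$, then $\gamma_r$ and $\ell_r(\check p-c)$ have weakly opposite signs. They differ by at most $|T_1(r)-T_0(r)|/2$, so each is bounded by this quantity in absolute value. These quantities sum over $r$ to at most $3J$. Lemma 6 gives $|(1-3\eta)\hat\Pi_r-\Omega|\le4\eta$. The display is therefore within $15\eta J=15\kappa$ of
$$\Omega\Big\{(\check p-c)_++\sum_r\iota_r\gamma_r\Big\}=\Omega\sum_r(\gamma_r)_+,$$
where we used $\sum_r\gamma_r=\check p-c$. The sum $\sum_r(\gamma_r)_+$ is at least the value of $\check\Gamma$ at every lowered vertex. By Lemma 2 it is at least $\check\Gamma^*-3\kappa$. This proves (9).

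Since $\Omega\ge3\eta$, we have $\|\hat Q_y\|_1\le C\Omega$. Replacing $\check p$ by $\bar p$ in the definition of $\check\Gamma$ thus changes the left side of (9) by at most $C\Omega e$. Take expectations.

*Part 4.* By Proposition 2 and Lemma 3, $|\nu_{ay}H_{a,r}-\check p_{ay}F_y(r)|\le h+2e$. By (2) and Markov's inequality, the probability that one of $\chi_*,\chi_0,\chi_1$ is below 1 is at most
$$C(h+N^{-1/2})/\kappa\le C(\Lambda^{-1}+\Lambda^{-1/2}).$$
This is at most $1/16$ for large $\Lambda$. Off that event, $\Omega=1$. ∎

## Appendix D Proofs of Theorems 1 and 2

Fix $\Lambda$ as above. The last stage has zero residual, and it satisfies parts 3 and 4 of Lemma 7 trivially.

Combine the stage measures $\hat Q_y$ with the weights $\prod_{i<k}(1-\Omega_i)$ that define $\hat K$. Reuse the symbols $\hat Q_y$, $Q_y$ and $\xi_{ay}=\nu_{ay}\hat K-(\nu_{ay}1)\hat Q_y$ for the combined objects. Each weight is independent of its own stage and has mean
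$$w_k=\prod_{i<k}(1-\mathbb E\Omega_i),\qquad\text{with}\qquad\sum_kw_k\,\mathbb E\Omega_k=1 .$$

### D.1 Proof of Theorem 1 (Exact equalized odds)

Part 1 of Lemma 7 gives $\nu_{ay}\mathbb E\hat K=(\nu_{ay}1)Q_y$. If $h=0$, then $\nu_{ay}=p_{ay}P_{ay}$. So $R$ has law $Q_y$ in every cell $(a,y)$ of positive probability. This is exact fairness.

All remaining claims of both theorems are trivial if $h>p/2$. Assume that $P\in\mathcal P$ and $h\le p/2$, so that $\nu_{ay}1\ge p/2$. For $f$ with values in $[0,1]$, Proposition 2 gives $|\nu_{ay}(f-P_{ay}f)|\le h$. Hence, for any number $q$,
$$|P_{ay}f-q|\le(2/p)\{h+|\nu_{ay}(f-q)|\}.\tag{10}$$
Taking $f=\mathbb E\hat K(\cdot,B)$ and $q=Q_y(B)$ gives $\mathrm{UF}(\mathbb E\hat K)\le4h/p$. ∎

### D.2 Proof of Theorem 2 (Excess risk and unfairness)

Let $k_0$ be the first stage with $\kappa_k\ge\Lambda h$, or the last stage if there is none. Either $k_0=1$ or $\kappa_{k_0}\le8\Lambda h$. Part 4 of Lemma 7 gives $w_k\le16^{-(k-k_0)}$ for $k\ge k_0$. Summing geometric series, and using $\kappa\ge C_0n^{-1/2}$, gives
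$$\sum_kw_k\kappa_k\le C(\kappa+h),\qquad\sum_kw_k2^{k/2}n^{-1/2}\le C(n^{-1/2}+h).$$

By part 3, $\Gamma_c(Q_0(c,1],Q_1(c,1])\ge\Gamma_c^*-C(\kappa+h)$. By (10), $P(R>c\mid\tilde Y=y)$ is within $2h/p$ of $Q_y(c,1]$. This bounds $\mathcal E$.

Before the last stage, $N_k\ge n/2^{k+3}$. Part 2 therefore gives
$$\mathbb E\|\xi_{ay}\|_{\rm thr}\le C(n^{-1/2}+h),\qquad\mathbb E\|\xi_{ay}\|_1\le C\kappa^{-1/4}n^{-1/2}\sum_k2^{-k/4}.$$
Apply (10) with $f=\hat K(\cdot,B)$ and $q=\hat Q_y(B)$, and take suprema over $B$. ∎

## Appendix E Proof of Theorem 3

It suffices to prove the lower bounds in the observable setting. Data with a known propensity score can be simulated from fully observed outcomes, so any learner for the former gives one for the latter. Throughout, $X$ is constant and $A$ is a fair coin.

**Lemma 8 (Accuracy forces unfairness).** For every learner and every integer $1\le m\le n$,
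$$\sup_{\mathcal P}\mathcal E_2>2^{-19}m^{-2}\qquad\text{or}\qquad\sup_{\mathcal P}\mathbb E\,\mathrm{UF}(\hat K)\ge2^{-20}\sqrt{m/n}.$$

*Proof.* We use Assouad's method. Suppose the first alternative fails.

Split $[0,1]$ into $m$ equal intervals $I_k$. Let $\varphi_k$ equal $1$ on the middle half of $I_k$, $-1$ on the rest of $I_k$, and 0 elsewhere. It is orthogonal to both $1$ and $s$. Put $\theta=2^{-17}\sqrt{m/n}$. For $\sigma\in\{\pm1\}^m$, let $S$ be uniform in group 0 and have density
$$f_\sigma=1+\theta\sum_k\sigma_k\varphi_k$$
in group 1. Let $P(Y=1\mid W)=S$. All four cells have probability $1/4$.

*The learned score must be close to $S$.* Consider a predictor $R^\circ$ that reports $S$ with probability $(1-\theta)/f(S)$, where $f$ is the density in the individual's group. Otherwise it reports the midpoint of the interval containing $S$. By orthogonality, $(R^\circ,Y)$ has the same law in both groups, so $R^\circ$ is fair. Also $\mathbb E(R^\circ-S)^2\le\theta/(4m^2)$. Since $S=\mu$, Proposition 1 gives
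$$\mathbb E_\sigma(R-S)^2\le\mathcal E_2+\theta/(4m^2)\le2^{-18}m^{-2}.$$
Let $\hat K_a$ be the fitted kernel in group $a$, and put
$$e_k=\int_{I_k}\hat K_1\big(s,\{o:|o-s|\ge1/(64m)\}\big)\,ds .$$
Since $P(A=1)f_\sigma\ge1/4$, Markov's inequality gives
$$\mathbb E_\sigma\sum_ke_k\le4(64m)^2\,2^{-18}m^{-2}=1/16 .$$

*Such a score preserves the perturbations.* Let $b_k=\int\varphi_k\,(\hat K_1\varphi_k)\,ds$. The points of $I_k$ within $1/(64m)$ of a jump of $\varphi_k$ have measure at most $6/(64m)$. Therefore
$$b_k\ge\frac1m-2\Big(\frac6{64m}+e_k\Big)\ge\frac3{4m}-2e_k .$$
Define
$$M_k(\sigma)=\int f_\sigma\,(\hat K_1\varphi_k)\,ds-\int(\hat K_0\varphi_k)\,ds .$$
The base rates agree and the $\varphi_k$ have disjoint supports. Hence $\sum_k|M_k(\sigma)|\le2\,\mathrm{UF}(\hat K)$ under $P_\sigma$. If $\sigma'$ differs from $\sigma$ only in coordinate $k$, then for every sample,
$$|M_k(\sigma)|+|M_k(\sigma')|\ge2\theta b_k .$$

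The Kullback–Leibler divergence between $P_\sigma^n$ and $P_{\sigma'}^n$ is at most $4n\theta^2/m$. By Pinsker's inequality, the minimum of these two measures has mass at least $1/2$. Integrating against it gives
$$\mathbb E_\sigma|M_k(\sigma)|+\mathbb E_{\sigma'}|M_k(\sigma')|\ge2\theta\Big(\frac3{8m}-2\,\mathbb E_\sigma e_k\Big).$$
Sum over $k$ and average over $\sigma$. The average of $\mathbb E_\sigma\sum_k|M_k(\sigma)|$ is at least $\theta/4$. So some $\sigma$ has $\mathbb E_\sigma\mathrm{UF}(\hat K)\ge\theta/8$. ∎

**Lemma 9 (The root-$n$ term).** Every learner has $\sup_{\mathcal P}\mathcal E\ge2^{-5}n^{-1/2}$. Every learner that is exactly fair on $\mathcal P$ has $\sup_{\mathcal P}\mathcal E_2\ge2^{-12}n^{-1/2}$.

*Proof.* For the first claim, let $S$ be constant. Let $Y$ be independent of $A$ with mean $1/2\pm u$, where $u=1/(8\sqrt n)$. The two sample laws are within $1/2$ in total variation. Under one of them, $1\{R>1/2\}$ is the less likely label with probability at least $1/4$. The excess risk at $c=1/2$ is then at least $u/4$.

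For the second claim, let $Y$ be a fair coin independent of $A$. Let $S$ equal $Y$ flipped with probability $1/4$ in group 0, and with probability $\theta\in[1/4,3/8]$ in group 1. Adding flips in group 0 yields a fair predictor with squared error $\theta(1-\theta)$. By Proposition 1, $2\int L_c^*\,dc\le\theta(1-\theta)$.

Let $M_a\ge0$ be the probability, given the fitted predictor, that $1\{R>1/2\}\ne S$ in group $a$. Since $S$ is uniform in each group, $M_a$ is a statistic whose definition does not involve $\theta$. Exact fairness and equal base rates give $(R,Y)$ the same law in both groups. Comparing classification errors, and computing the squared error in group 1, gives
$$\tfrac14+\tfrac12\mathbb E_\theta M_0=\theta+(1-2\theta)\mathbb E_\theta M_1,\qquad\mathcal E_2\ge(\tfrac12-\theta)^2\,\mathbb E_\theta M_1 .$$
Put $r=64\sup_{\mathcal P}\mathcal E_2$, $\ u=1/(16\sqrt n)$ and $\theta_i=1/4+iu$ for $i=0,1,2$. Then
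$$2iu\le\mathbb E_{\theta_i}M_0\le2iu+r .$$
The one-observation mass functions satisfy $p_{\theta_1}^2\le(1+16u^2)p_{\theta_0}p_{\theta_2}$ pointwise, and $(1+16u^2)^n\le2$. By Cauchy–Schwarz,
$$4u^2\le(\mathbb E_{\theta_1}M_0)^2\le2\,\mathbb E_{\theta_0}M_0\;\mathbb E_{\theta_2}M_0\le2r(4u+r).$$
This forces $r\ge u/4$, which is the claim. ∎

*Proof of Theorem 3.* For the upper bounds, apply Theorems 1 and 2 with $h=0$ and
$$\kappa=\max\{C_0n^{-1/2},\ C^4(n\epsilon^2)^{-2}\},$$
where $C$ is the constant of Theorem 2. The learner is exactly fair and has $\mathbb E\,\mathrm{UF}(\hat K)\le\epsilon$. It satisfies $\mathcal E_2/2\le\mathcal E\le\min(1,C\kappa)$.

For the lower bounds, Lemma 9 supplies the term $n^{-1/2}$. Put $m=\lfloor2^{40}n\epsilon^2\rfloor+1$. If $m\le n$, the second alternative of Lemma 8 is excluded. Hence
$$2\sup_{\mathcal P}\mathcal E\ge\sup_{\mathcal P}\mathcal E_2>2^{-19}m^{-2}\gtrsim\min\{1,(n\epsilon^2)^{-2}\}.$$
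If $m>n$, then $(n\epsilon^2)^{-2}\le2^{80}n^{-2}$, and the root-$n$ term suffices.

For the last statement, take $\kappa=C_0n^{-2/5}$ in Theorem 2 and $m=\lceil n^{1/5}\rceil$ in Lemma 8. ∎
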